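# Consensus over Clustered Networks Beyond Static Output Feedback Using Heterogeneous Timers

Claude

*Autonomous unpublished manuscript*

**Abstract.** Zegers and Phillips proposed a consensus protocol for clustered networks of identical linear agents in which relative outputs are sampled by independent timers and no state observer is used. Their stability condition can hold only for agents that are stabilizable by static output feedback. We determine how far the unmodified protocol reaches beyond this class. If the output has dimension at least two, the protocol can be tuned to give global exponential consensus on some network if and only if the agent is stabilizable and detectable. It suffices to take singleton clusters and an odd number $N>b$ of agents, with an edge between any two whose indices differ by at most $b$, where $b$ depends only on the agent. The same construction works for every $N>b$ for stabilizable and detectable single-input single-output agents with no nonnegative real zero. Distinct sampling rates cannot be avoided in general: integrator chains of order at least two, with scalar position output, admit no exponentially stabilizing design on any clustered network whose timer windows share a point. For double integrators this bound is sharp, since two windows suffice on every connected graph taken as one cluster.

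**Keywords:** Multi-Agent Systems, Output Feedback, Asynchronous Sampling, Stability of Hybrid Systems, Strong Stabilization

## 1. Introduction

### 1.1 Motivation

Agents that measure only part of their state usually reach consensus with the help of an observer. The protocol of Zegers and Phillips [1] is much lighter. An agent keeps one estimator for its own cluster and one for each adjacent cluster. When a timer expires, the associated estimator is overwritten by a sum of relative outputs, and it then runs in open loop until the next expiry. The input is a fixed matrix times the sum of the estimators.

An estimator thus forgets its past at each sample. The designer chooses a window for the intervals between the samples of each timer, but has no control over the phases of the timers. We ask which agents such a protocol can bring to consensus.

### 1.2 Background

Observer-based protocols handle stabilizable and detectable agents [2]. For a single plant, an observer can be replaced by a freely shaped hold function [3] or by deliberate delays. One delay can damp an oscillator [4], several delays can stabilize an integrator chain [5], and delays with time-varying gains can stabilize controllable and observable plants in prescribed time [6]. Double integrators reach consensus from positions alone when current and sampled positions are combined [7], or when more than one sample is used [8].

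These designs either shape the hold freely or use one signal at several prescribed instants. The protocol of [1] offers neither option. In work on asynchronous sampling, such as [9], the sampling error is typically treated as a perturbation of a stable continuous-time design.

### 1.3 Comparison to Previous Work

The analysis in [1] also takes the perturbation approach. The leading block of the matrix inequality in [1, Theorem 1] is a Lyapunov inequality for the matrices $A-\lambda BK_uH$, where $\lambda$ ranges over the nonzero Laplacian eigenvalues. The inequality therefore requires stabilizability by static output feedback.

Section 4.3 of [1] asserts that controllability and observability provide this property, but they do not. If $HB=0$ and $\operatorname{tr}A\ge0$, then $A-\lambda BK_uH$ has nonnegative trace for every $K_u$. Even the double integrator with position output is excluded.

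We keep the protocol and the stability notion of [1], and use the sampling itself as the compensator. Two of our ideas have precedents. The damping in Theorem 4 is the delay effect of [4]. The description of heterogeneous link delays in a large network by one distributed delay appears in the study of coupled oscillators [10]. We need a version that holds for finite networks, for all time, and for all timer phases.

### 1.4 Control Strategy Description & Contributions

Suppose that an agent has many links with incommensurate sampling periods. Whatever the initial phases, the ages of its samples are spread out most of the time. The sum of its estimators then acts as a convolution filter, whose kernel is set by the periods and estimator matrices. This filter is stable, and stable compensators cannot stabilize every plant [11]. We remove that obstruction by coupling modes in pairs.

Call a graph *$b$-linked* if it has $N>b$ nodes that can be numbered so that $p$ and $q$ are adjacent whenever $0<|p-q|\le b$. Further edges are allowed. To our knowledge, the following results are new.

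1. For outputs of dimension at least two, stabilizability and detectability characterize the agents that the protocol can bring to consensus on some network. Every $b$-linked graph with an odd number of singleton clusters works, with $b$ independent of $N$ (Theorem 1).
2. Stabilizable and detectable single-input single-output agents with no zero in $[0,\infty)$ reach consensus on every $b$-linked graph with singleton clusters, for a suitable $b$ (Theorem 2).
3. Integrator chains of order at least two with scalar position output need two disjoint timer windows, whatever the graph, the clusters and the gains (Theorem 3).
4. For double integrators, two windows suffice on every connected graph taken as one cluster (Theorem 4).

The positive results are existence theorems. The parameters are chosen offline from the agent model, and we give no quantitative bounds on $b$, the gains, or the widths of the windows.

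### 1.5 Organization

Section 2 collects the tools. Sections 3 and 4 state the problem and the closed-loop model. Section 5 proves the four theorems, Section 6 treats measurement noise, and Section 7 gives an example. The lemmas are proved in the appendices.

## 2. Preliminaries

### 2.1 Notation

The closed right half-plane is $\mathbb C_+$. Vector norms are Euclidean, matrix norms are induced, and $\mathbf 1$ is the all-ones vector. The indicator of a set $S$ is $1_S$. A kernel $k$ on $[0,\infty)$ has Laplace transform $\hat k$ and acts by $(k*z)(t)=\int_0^\infty k(\theta)z(t-\theta)\,d\theta$. For a square matrix $X$, let
$$\varphi(X)=\int_0^1e^{X\theta}\,d\theta .$$

### 2.2 Graphs, Clusters and Inter-Clusters

Let $\mathcal G$ be a connected undirected graph on $\{1,\dots,N\}$, $N\ge2$, with neighbor sets $\mathcal N_p$. Each edge $\{p,q\}$ carries two *links*, $(p,q)$ and $(q,p)$. The link $(p,q)$ is the one used by agent $p$.

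A *clustered network* is such a graph together with a partition of its nodes into *clusters* that induce connected sub-graphs. The edges between two adjacent clusters form an *inter-cluster*. If all clusters are singletons, each edge is an inter-cluster.

### 2.3 Delay Systems

We use equations $\dot z=\mathcal Fz$ of the form
$$(\mathcal Fz)(t)=\sum_iF_i(t)z(t-a_i(t))+\int_0^hF(\theta)z(t-\theta)\,d\theta,$$
with a finite sum, Borel coefficients, and delays $a_i(t)\in[0,h]$. The *size* of $\mathcal F$ is $\sup_t\sum_i\|F_i(t)\|+\int_0^h\|F\|$. The fundamental matrix $\Psi(t,s)$ is the solution that vanishes for $t<s$ and equals $I$ at $t=s$.

The equation is *$(c,\lambda)$-stable*, with $c,\lambda>0$, if its size is at most $c$ and $\|\Psi(t,s)\|\le ce^{-\lambda(t-s)}$. A family of equations is *stable* if one pair $(c,\lambda)$ serves all its members.

By variation of constants [12, Chapter 6], solutions of a forced $(c,\lambda)$-stable equation $\dot z=\mathcal Fz+f$ satisfy
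$$\|z(t)\|\le c_1e^{-\lambda(t-t_0)}\sup_{[t_0-h,t_0]}\|z\|+c_1\int_{t_0}^te^{-\lambda(t-s)}\|f(s)\|\,ds,\tag{1}$$
where $c_1$ depends only on $c,\lambda,h$. In particular, a block triangular equation of bounded size with stable diagonal blocks is stable.

A time-invariant equation is stable if and only if its characteristic function has no zero in $\mathbb C_+$ [12]. We also use the following continuity property.

**(C)** Let $C$ be a bounded continuous matrix function on $\mathbb C_+$ such that $\det(sI-A_0+C(s))$ has no zero there. If $C_j\to C$ boundedly and uniformly on compact sets, then the same is true of $C_j$ for large $j$.

This holds because every zero satisfies $|s|\le\|A_0\|+\sup\|C_j\|$. The next lemma is a standard averaging estimate.

**Lemma 1.** Given $c,\lambda,h$, there are $\epsilon,c',\lambda'>0$ with the following property. Let $\dot z=\mathcal Fz$ be $(c,\lambda)$-stable, and let $\mathcal P$ have size at most $c$. Suppose that
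$$\Big\|\int_{t_0}^t(\mathcal Pz)(s)\,ds\Big\|\le\epsilon\operatorname*{ess\,sup}_{[t_0-h,t]}\big(\|z\|+\|\dot z\|\big)\tag{2}$$
for all Lipschitz $z$ and $0\le t-t_0\le1$. Then $\dot z=(\mathcal F+\mathcal P)z$ is $(c',\lambda')$-stable. △

*Proof.* See Appendix A. ∎

### 2.4 Classical Results

**(F1) Strong stabilization [11].** Let $Z,D$ be real polynomials with no common zero in $\mathbb C_+$, with $D$ monic and $\deg Z<\deg D$. Suppose $D>0$ at each zero of $Z$ in $[0,\infty)$. Then some real proper rational function $C$ without poles in $\mathbb C_+$ makes $D+ZC$ zero-free on $\mathbb C_+$.

**(F2) Generic output feedback [13].** If $(A,B,H)$ is controllable and observable, then $A-BKH$ has distinct eigenvalues for almost every $K$.

**(F3) Poincaré–Pólya theorem [14, §2.24].** If a real polynomial $f$ is positive on $[0,\infty)$, then all coefficients of $(1+w)^if(w)$ are positive for all large $i$.

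**(F4) Kronecker–Weyl theorem.** A linear flow on a torus with rationally independent frequencies has dense orbits. Time averages of a Riemann integrable function along the flow converge to its mean, uniformly in the initial point.

**(F5) Directed matrix-tree theorem.** The determinant of the map induced by a weighted directed Laplacian on $\mathbb R^N/\operatorname{span}\mathbf 1$ is the sum, over all rooted spanning trees, of the products of their link weights.

## 3. Problem Formulation

Agent $p$ obeys
$$\dot x_p=Ax_p+Bu_p,\qquad y_p=Hx_p,$$
with $x_p\in\mathbb R^n$, $u_p\in\mathbb R^d$ and $y_p\in\mathbb R^m$. The *disagreement* $z$ is the vector $(x_p)_p$ taken modulo the agreement subspace $\{x_1=\dots=x_N\}$, in any linear coordinates.

We seek the triples $(A,B,H)$ for which the protocol of [1], recalled next, can drive $z$ to zero exponentially. Convergence is required from every initial condition of the agents, estimators and timers, and for every admissible sequence of sampling times.

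## 4. Hybrid System Modeling

### 4.1 Timer Mechanisms

Each agent and each inter-cluster has a timer with a *window* $[\underline T,\overline T]$, where $0<\underline T\le\overline T$. The timer starts anywhere in $[0,\overline T]$ and decreases at unit rate. On reaching zero it *ticks* and is reset to an arbitrary point of its window. Its *age* is the time since its last tick. A window is *nondegenerate* if $\underline T<\overline T$.

### 4.2 Consensus Controller Design

Agent $p$ has an estimator $\eta_p\in\mathbb R^m$, and an estimator $\zeta_{pr}\in\mathbb R^m$ for each inter-cluster $r$ that it meets. Between ticks,
$$\dot\eta_p=K_{\eta,p}\eta_p,\qquad\dot\zeta_{pr}=K_{\zeta,pr}\zeta_{pr},\qquad u_p=K_u\Big(\eta_p+\sum_r\zeta_{pr}\Big).$$
When the timer of agent $p$ ticks, $\eta_p$ is reset to the sum of $y_q-y_p$ over the neighbors $q$ in its own cluster. When the timer of $r$ ticks, $\zeta_{pr}$ is reset to the corresponding sum over the neighbors across $r$. A *design* is a choice of the common gain $K_u\in\mathbb R^{d\times m}$, the estimator matrices, and the windows.

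**Definition 1.** Let $\xi=(z,\eta,\zeta)$. A design is *globally exponentially stabilizing* (GES) if there are $c,\lambda>0$ such that $\|\xi(t)\|\le ce^{-\lambda t}\|\xi(0)\|$ along every solution. △

This is equivalent to global exponential stability of the consensus set in [1]. The error coordinates used there are an invertible linear image of $\xi$, and the number of jumps up to time $t$ is bounded by an affine function of $t$.

### 4.3 Closed-Loop Delay Model

Let $h$ be an upper bound for all windows. Every timer has ticked by time $h$, and from then on
$$u_p(t)=\sum_{q\in\mathcal N_p}K_ue^{K_{pq}a_{pq}(t)}\,(y_q-y_p)(t-a_{pq}(t)).\tag{3}$$
Here $K_{pq}$ and $a_{pq}$ are the matrix and the age of the estimator serving the link $(p,q)$. Thus $z$ obeys a family of delay equations indexed by the admissible tick sequences.

If this family is stable, the design is GES. Indeed, $\xi$ grows by a bounded factor on $[0,h]$, and afterwards the estimators are bounded by a multiple of $\sup_{[t-h,t]}\|z\|$.

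It is convenient to construct an *ideal design* first. In an ideal design, each estimator is of one of three kinds:

- *sampled*, acting as in (3);
- *continuous*, contributing $G(y_q-y_p)(t)$ to $u_p$ for each of its links, for a gain $G$;
- *removed*, contributing nothing.

**Lemma 2.** Suppose that the disagreement equations of an ideal design are stable, that each continuous gain has the form $K_u\varphi(X)$, and that no timer serves both a sampled and a continuous estimator. Then there is a design with stable disagreement equations, which is therefore GES. It keeps the sampled estimators and their windows, and gives all other timers one common nondegenerate window. △

*Proof.* See Appendix A. ∎

## 5. Stability Analysis

### 5.1 Convolution Kernels from Unsynchronized Timers

A *menu* consists of probabilities $\pi_0,\dots,\pi_L$ with sum one, periods $T_1,\dots,T_L>0$, and continuous functions $g_1,\dots,g_L\colon[0,\infty)\to\mathbb R^{d\times m}$. Put $h=2\max_lT_l$ and
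$$k=\sum_{l=1}^L\frac{\pi_l}{T_l}\,g_l\,1_{[0,T_l]}.\tag{4}$$

Let $\mathcal S$ be a graph on at most $2R$ nodes, with a state $z_p\in\mathbb R^n$ at each node and a matrix $G_{pq}$ on each link. Give every edge a type in $\{0,\dots,L\}$.

- An edge of type $l\ge1$ has its own timer, with age $a_{pq}=a_{qp}$, and has gain $g_{pq}=g_l(a_{pq})$.
- An edge of type $0$ has $a_{pq}=0$ and $g_{pq}=G_{pq}$.

On a subspace $\mathcal X$ containing the ranges of two matrices $F$ and $\Gamma$, consider
$$\dot z=Fz+\Gamma v,\qquad v_p(t)=\frac1R\sum_{q:\{p,q\}\in\mathcal S}g_{pq}H\,(z_q-z_p)(t-a_{pq}(t)).\tag{5}$$
Its *mean equation* is obtained by replacing $v$ with
$$\bar v_p=\frac1R\sum_{q:\{p,q\}\in\mathcal S}\Big(\pi_0G_{pq}H(z_q-z_p)+k*H(z_q-z_p)\Big).$$

**Lemma 3.** Fix a menu, $H$, $c$ and $\lambda$. The following holds for all sufficiently large $R$. If $\|\Gamma\|\le c$, $\|G_{pq}\|\le c$, and the mean equation is $(c,\lambda)$-stable on $\mathcal X$, then there are edge types and nondegenerate windows for which (5) is stable on $\mathcal X$, uniformly over all admissible tick sequences. △

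*Proof.* See Appendix B. ∎

### 5.2 Agents with at Least Two Outputs

A second output coordinate allows nilpotent estimator matrices, and these produce kernels of either sign. The next lemma chooses the nilpotent direction.

**Lemma 4.** Let $(A,B,H)$ be stabilizable and detectable, with $m\ge2$. There are $K\in\mathbb R^{d\times m}$ and orthonormal vectors $\mathsf e,\mathsf f\in\mathbb R^m$ such that, with $A_K=A-BKH$, the polynomials
$$D(s)=\det(sI-A_K),\qquad Z(s)=D(s)\,\mathsf f^\top H(sI-A_K)^{-1}BK\mathsf e$$
have no common zero in $\mathbb C_+$. △

*Proof.* See Appendix C. ∎

**Theorem 1.** If $m\ge2$, the following are equivalent.

1. $(A,B)$ is stabilizable and $(A,H)$ is detectable.
2. Some clustered network admits a GES design.
3. There is an integer $b$ such that every $b$-linked graph with an odd number of nodes, partitioned into singleton clusters, admits a GES design with nondegenerate windows. △

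*Proof.* Item 3 clearly implies Item 2.

Suppose Item 1 fails. An uncontrollable mode in $\mathbb C_+$ evolves freely in $x_1-x_2$. If there is an unobservable mode in $\mathbb C_+$, start one agent in that mode and all other agents and all estimators at zero. Then every input stays zero. In both cases the disagreement does not decay, so Item 2 implies Item 1.

Now assume Item 1. Take the data of Lemma 4 and put
$$E=\mathsf e\mathsf f^\top,\qquad Q=BKEH.$$
Note that $E^2=0$.

*Step 1: a stable pair.* For a scalar kernel $\chi$, consider
$$\dot\alpha=A_K\alpha+Q\beta-\tfrac12Q(\chi*\alpha),\qquad\dot\beta=A_K\beta-Q\alpha .$$
Since $Q=(BK\mathsf e)(\mathsf f^\top H)$, the characteristic function is
$$D^2\det\begin{bmatrix}1+\hat\chi Z/(2D)&-Z/D\\ Z/D&1\end{bmatrix}=D^2+Z^2+\tfrac12ZD\,\hat\chi .$$
The polynomial $D^2+Z^2$ is positive on $[0,\infty)$ and shares no zero in $\mathbb C_+$ with $ZD$. By (F1), the right side has no zero in $\mathbb C_+$ when $\hat\chi$ is replaced by some stable proper rational $C$.

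By (C), we may replace $C$ with $C(s)/(1+\epsilon s)$ for small $\epsilon>0$. This is the transform of an $L^1$ kernel, and we may pass to any kernel close to it in $L^1$. The ramps $\theta1_{[0,T]}(\theta)$, $T>0$, span a dense subspace of $L^1$, because a bounded function annihilating all of them vanishes almost everywhere. Hence the pair is stable for some
$$\chi(\theta)=\sum_{l=1}^L\frac{\gamma_l}{T_l}\,\theta\,1_{[0,T_l]}(\theta),\qquad\gamma_l\in\mathbb R .$$

Let $\psi=\frac1L\sum_l1_{[0,T_l]}/T_l$. For $\sigma\in(0,1)$ define
$$\mathcal K\alpha=Q(\chi*\alpha)+\sigma BKH(\psi*\alpha-\alpha).$$
By (C), we can fix $\sigma$ so small that
$$\dot\alpha=A_K\alpha+Q\beta-\tfrac12\mathcal K\alpha,\qquad\dot\beta=A_K\beta-Q\alpha\tag{6}$$
is stable. By Lemma 1, perturbations of (6) of size $O(1/R)$ are stable for large $R$, with constants independent of $R$.

Choose the menu with periods $T_l$ and
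$$\pi_0=1-\sigma,\qquad\pi_l=\frac\sigma L,\qquad g_l(\theta)=Ke^{\kappa_lE\theta}=K+\kappa_l\theta KE,\qquad\kappa_l=\frac{\gamma_l}{\pi_l}.$$
Its kernel (4) is $k=\sigma\psi K+\chi KE$. Let $R=2\nu-1$ with $\nu$ even and large, and set $K_u=K/R$ and $b=R+1$. A link of type $l\ge1$ is then exactly a sampled estimator with matrix $\kappa_lE$.

Since $N$ and $R$ are odd, the agents split into a *core* $\{1,\dots,R\}$ and consecutive pairs. We build an ideal design one block at a time.

*Step 2: the core.* The core is a clique. Divide it into a set $V$ of $\nu$ nodes and a set $V'$ of $\nu-1$ nodes. Choose an orthonormal basis $w_1,\dots,w_{\nu-1},w'_1,\dots,w'_{\nu-1}$ of $\mathbf 1^\perp\subset\mathbb R^R$ such that

- each $w_j$ is supported on $V$, and $w_1$ has entries $\pm\nu^{-1/2}$ there;
- $w'_1$ is constant on $V$ and constant on $V'$;
- each $w'_j$ with $j\ge2$ is supported on $V'$.

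Let
$$J=\sum_j\big(w_jw_j'^\top-w'_jw_j^\top\big).$$
Then $J\mathbf 1=0$, so $(Jy)_p=\sum_qJ_{pq}(y_q-y_p)$. For $p,q\in V$, only $j=1$ contributes to $J_{pq}$, and hence $|J_{pq}|\le2/\nu$.

Make each core link with an endpoint in $V'$ continuous, with gain $K_u+J_{pq}KE$. Let $\mathcal S$ consist of the edges inside $V$, and put
$$G_{pq}=K+\frac R{\pi_0}J_{pq}KE .$$
These matrices have norm at most $(1+4/\pi_0)\|K\|$, independently of $R$.

Let $\Pi=I-\mathbf 1\mathbf 1^\top/R$ and $\Pi_V=\sum_jw_jw_j^\top$. The core disagreement $z=(\Pi\otimes I)x$ obeys (5) with $\Gamma=\Pi\otimes B$ and $\mathcal X=\mathbf 1^\perp\otimes\mathbb R^n$. The mean equation is
$$\dot z=(I\otimes A_K)z+(J\otimes Q)z-\frac\nu R(\Pi_V\otimes\mathcal K)z .$$
In the orthonormal coordinates $\alpha_j=(w_j^\top\otimes I)z$ and $\beta_j=(w_j'^\top\otimes I)z$, it splits into $\nu-1$ identical copies of (6), with $\frac12$ replaced by $\nu/R=\frac12+O(1/R)$. Taking identical orthogonal copies changes neither the size nor the norm of the fundamental matrix. The stability constants are therefore independent of $R$, and Lemma 3 stabilizes the core for large $R$.

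*Step 3: the pairs.* Consider a pair $p,p+1$, and let $U=\{p-R,\dots,p-1\}$. Both agents are adjacent to each other and to all of $U$. Let $\mathcal S$ consist of $\nu$ edges from $p$ into $U$, with $G_{pq}=G_{qp}=K$. Pick $q_0\in U$ with $\{p,q_0\}\notin\mathcal S$. Use the continuous gains

- $K_u+KE$ on $(p,p+1)$ and $(p+1,q_0)$;
- $K_u-KE$ on $(p+1,p)$ and $(p,q_0)$;
- $K_u$ on the other links from the pair into $U$ that are not in $\mathcal S$.

Remove the links from $U$ to the pair.

With the states in $U$ set to zero, the pair obeys (5). Here $\mathcal X$ is the space of vectors supported on the pair, and $\Gamma$ is the coordinate projection tensored with $B$. Writing $\alpha=z_p$ and $\beta=z_{p+1}$, the mean equation is
$$\dot\alpha=A_K\alpha+Q\beta-\frac\nu R\mathcal K\alpha+\frac1RBKH(\beta-\alpha),\qquad\dot\beta=A_K\beta-Q\alpha+\frac1RBKH(\alpha-\beta).$$
This is an $O(1/R)$ perturbation of (6), so Lemma 3 applies for large $R$. The equation is the same for all pairs, so $R$ does not depend on $N$.

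*Step 4: assembly.* Remove every estimator not yet assigned. Different blocks use different edges, so their windows do not conflict. Measure each state relative to the average state of the core. The disagreement equations are then block triangular, with the stable diagonal blocks of Steps 2 and 3.

Every continuous gain has the form $K_u(I+\gamma E)=K_u\varphi(2\gamma E)$ with $\gamma\in\mathbb R$. No edge carries both a sampled and a continuous link. Lemma 2 now gives Item 3. ∎

**Remark 1.** The $b$-linked graphs include complete graphs as well as arbitrarily large graphs of maximum degree $2b$. The memory needed per agent therefore does not grow with $N$. Theorem 1 also applies to single-output agents once a zero row is appended to $H$. This adds no sensor, but makes the estimators two-dimensional.

### 5.3 Agents with Scalar Estimators

If $m=d=1$, every weight in (3) has the sign of $K_u$, and so does the kernel (4). For a large class of agents this restriction is harmless.

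**Lemma 5.** Let $(A,B,H)$ be stabilizable and detectable, with $m=d=1$. Put $D(s)=\det(sI-A)$ and $Z(s)=D(s)H(sI-A)^{-1}B$, and suppose $Z>0$ on $[0,\infty)$. Then $D+Z\hat k$ has no zero in $\mathbb C_+$ for some
$$k(\theta)=\sum_{l=1}^L\frac{\gamma_l}{T_l}e^{\kappa_l\theta}1_{[0,T_l]}(\theta),\qquad\gamma_l,T_l>0,\quad\kappa_l\in\mathbb R.\qquad\triangle$$

*Proof.* See Appendix D. ∎

**Theorem 2.** Let $(A,B,H)$ be stabilizable and detectable, with $m=d=1$, and suppose its transfer function has no zero in $[0,\infty)$. Then there is an integer $b$ such that every $b$-linked graph, partitioned into singleton clusters, admits a GES design with nondegenerate windows. △

*Proof.* The polynomials $Z$ and $D$ of Lemma 5 have no common zero in $\mathbb C_+$, so $Z$ does not vanish on $[0,\infty)$. Changing the signs of both $B$ and $K_u$ if necessary, we may assume $Z>0$ there.

Take $k$ from Lemma 5 and let $K=\sum_l\gamma_l$. The menu $\pi_0=0$, $\pi_l=\gamma_l/K$, $g_l(\theta)=Ke^{\kappa_l\theta}$ has kernel $k$. Moreover,
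$$\dot\alpha=A\alpha-BH(k*\alpha)\tag{7}$$
has characteristic function $D+Z\hat k$ and is stable.

Put $K_u=K/R$ and $b=R$. On the core $\{1,\dots,R\}$, let $\mathcal S$ be the whole clique. The mean equation of the core disagreement consists of $R-1$ orthogonal copies of (7).

For each agent $p>R$, let $\mathcal S$ be the star joining $p$ to its $R$ predecessors, and remove the links from those predecessors to $p$. With their states set to zero, the mean equation is again (7).

For large $R$, Lemma 3 stabilizes all these blocks. Step 4 of the previous proof completes the design. ∎

### 5.4 A Lower Bound on the Number of Windows

Theorem 2 covers every integrator chain. For chains of order at least two, the use of different sampling rates is unavoidable.

**Theorem 3.** Let the agents be $y_p^{(n)}=u_p$, with $n\ge2$ and $m=d=1$. On any clustered network, a design whose windows share a point is not GES. If also $K_u\ne0$, the disagreement grows exponentially along some solution. Hence every GES design has two disjoint windows. △

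*Proof.* Rescale time so that the common point is $1$, and let all timers tick at the integers. Then $u(j+\theta)=-K_u\mathsf L(\theta)y(j)$ for $0\le\theta<1$. Here $\mathsf L(\theta)$ is the directed Laplacian with the positive link weights $e^{K_{pq}\theta}$. We regard it as a map on $\mathbb R^N/\operatorname{span}\mathbf 1$.

Over one period the disagreement is multiplied by
$$\Phi=I\otimes e^A-K_u\int_0^1\mathsf L(\theta)\otimes e^{A(1-\theta)}BH\,d\theta,$$
a matrix of order $\varrho=n(N-1)$. For small $s\neq0$,
$$\det(e^sI-\Phi)=(e^s-1)^\varrho\det\Big(I+K_u\int_0^1\mathsf L(\theta)P_\theta(s)\,d\theta\Big),$$
where $P_\theta(s)=H(e^sI-e^A)^{-1}e^{A(1-\theta)}B$.

The number $HA^jB$ is $1$ for $j=n-1$ and $0$ otherwise. Hence $P_\theta(s)$ is the residue at $w=0$ of
$$\frac{e^{w(1-\theta)}}{w^n(e^s-e^w)}.$$
The only other pole in the unit disc is $w=s$, with residue $-e^{-s\theta}/s^n$. The integral over $|w|=1$ is bounded as $s\to0$. Therefore $P_\theta(s)=e^{-s\theta}s^{-n}+O(1)$, uniformly in $\theta$.

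Put $\mathsf L_i=\int_0^1\theta^i\mathsf L(\theta)\,d\theta$. Since $n\ge2$,
$$\det(e^sI-\Phi)=\Big(\frac{e^s-1}s\Big)^\varrho\det\big(K_u(\mathsf L_0-s\mathsf L_1)+O(s^2)\big).\tag{8}$$

If $K_u=0$, then $\Phi$ has the eigenvalue $1$, and the design is not GES. Suppose $K_u\ne0$. Both $\mathsf L_0$ and $\mathsf L_1$ have positive weights on all links. By (F5), $\det(\mathsf L_0-s\mathsf L_1)$ is positive and has a negative derivative at $s=0$. The logarithmic derivative of (8) at $s=0$ then gives
$$\sum_{j=1}^\varrho\frac1{1-\mu_j}<\frac\varrho2,$$
where the $\mu_j\ne1$ are the eigenvalues of $\Phi$. Since $\operatorname{Re}\frac1{1-\mu}\ge\frac12$ whenever $|\mu|\le1$ and $\mu\ne1$, some eigenvalue has $|\mu_j|>1$.

Finally, finitely many intervals with no common point include two that are disjoint. ∎

For double integrators this bound is attained on every graph, however sparse.

**Theorem 4.** Let the agents be $\ddot y_p=u_p$, with $m=d=1$. Every connected graph, taken as a single cluster, admits a GES design with two nondegenerate windows: one for an arbitrarily chosen agent, and one shared by all the others. △

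*Proof.* Call the chosen agent $N$, and number the others by nondecreasing distance from it. Let $\mathsf L_g$ be the graph Laplacian with row and column $N$ deleted; it is positive definite.

Consider the ideal design in which agent $q<N$ is continuous with gain $\epsilon^q$, and agent $N$ is sampled with $K_{\eta,N}=\kappa$. Put $z_q=y_q-y_N$ and $\Delta=\operatorname{diag}(\epsilon,\dots,\epsilon^{N-1})$. After a tick $t_i$,
$$\ddot z=-\Delta\mathsf L_gz-K_ue^{\kappa(t-t_i)}\,\mathbf 1\mathbf 1^\top\mathsf L_gz(t_i).\tag{9}$$

The matrix $\Delta\mathsf L_g$ is self-adjoint and positive definite for the inner product $x^\top\mathsf L_gy$. Let $\phi_j$ be orthonormal eigenvectors, with eigenvalues $\omega_j^2$ in decreasing order and $\omega_j>0$. Put $\gamma_j=\mathbf 1^\top\mathsf L_g\phi_j$, which is the sum of the entries of $\phi_j$ over the neighbors of $N$.

*Step 1: choice of $\epsilon$.* By the Courant–Fischer theorem,
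$$\lambda_{\min}(\mathsf L_g)\,\epsilon^j\le\omega_j^2\le\lambda_{\max}(\mathsf L_g)\,\epsilon^j\qquad(0<\epsilon<1).$$
For small $\epsilon$ the $\omega_j$ are thus distinct and analytic in $\epsilon$. They have different orders as $\epsilon\to0$, so no nontrivial integer combination of them vanishes identically. They are therefore rationally independent for all but countably many small $\epsilon$.

The eigenvector equation reads $\epsilon^q(\mathsf L_g\phi_j)_q=\omega_j^2(\phi_j)_q$. Let $\phi\neq0$ be a limit point of $\phi_j$ as $\epsilon\to0$, extended by zero at node $N$. Then $\phi$ is harmonic at the nodes $q<j$ and vanishes at the nodes $q>j$.

By the maximum principle, the value of $\phi$ at node $j$ is nonzero, say positive. It follows that $\phi\ge0$, and that $\phi>0$ at every node joined to $j$ through $\{1,\dots,j-1\}$. By our numbering, a shortest path from $j$ to $N$ has its interior in that set. So $\phi$ is positive at some neighbor of $N$, and $\mathbf 1^\top\mathsf L_g\phi\neq0$. Consequently $\gamma_j\ne0$ for all small $\epsilon$.

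Fix $\epsilon$ such that the $\omega_j$ are rationally independent and all $\gamma_j$ are nonzero.

*Step 2: choice of the slow timer.* By (F4), there is $T>0$ for which the numbers $\omega_jT$ modulo $2\pi$ are distinct points of $(\pi,2\pi)$. Set $K_u=\beta\kappa e^{-\kappa T}$ with $\beta>0$. As $\kappa\to\infty$, the transition matrix of (9) over a sampling interval of length $T$ converges, in modal coordinates, to
$$\Phi(\beta)=\exp\left(T\begin{bmatrix}0&I\\-\operatorname{diag}(\omega_j^2)&0\end{bmatrix}\right)-\beta\begin{bmatrix}0&0\\ \gamma\gamma^\top&0\end{bmatrix}.$$

The eigenvalues $e^{\pm\mathrm i\omega_jT}$ of $\Phi(0)$ are simple. For the branch with $\mu_j(0)=e^{\mathrm i\omega_jT}$, first-order perturbation theory gives $\mu_j'(0)=\mathrm i\gamma_j^2/(2\omega_j)$. Thus
$$\frac d{d\beta}|\mu_j|^2\Big|_{\beta=0}=\frac{\gamma_j^2}{\omega_j}\sin\omega_jT<0 .$$

Fix $\beta$ small and then $\kappa$ large, so that the transition matrix has spectral radius below one. It is a strict contraction in some norm. By continuity, so are the transition matrices for all interval lengths in a sufficiently narrow nondegenerate window around $T$. The ideal design is therefore stable.

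Since $K_u>0$ and $\varphi$ maps $\mathbb R$ onto $(0,\infty)$, each gain $\epsilon^q$ has the form $K_u\varphi(X)$. Lemma 2 completes the proof. ∎

## 6. Robustness

In [1], input-to-state stability with respect to measurement noise is derived from the matrix inequality. Our designs have this property as well.

**Corollary 1.** Take a design constructed in Theorem 1, 2 or 4, and add an error of norm at most $\bar e$ at each estimator reset. There are $c,\lambda>0$, independent of $\bar e$, such that every solution satisfies
$$\|\xi(t)\|\le ce^{-\lambda t}\|\xi(0)\|+c\,\bar e.\qquad\triangle$$

*Proof.* On $[0,h]$, $\|\xi\|$ is bounded by a multiple of $\|\xi(0)\|+\bar e$. Afterwards the errors add a term of order $\bar e$ to (3). The disagreement equations are stable by Lemma 2, so (1) gives the bound for $z$. The estimators are bounded by a multiple of $\sup_{[t-h,t]}\|z\|+\bar e$. ∎

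## 7. Example & Discussion

Take two double integrators in one cluster, with $K_u=0.01$. Let agent 2 sample with period $T=3\pi/2$ and $K_{\eta,2}=1$. Let agent 1 be continuous with gain $1$.

The relative position obeys $\ddot z=-z-0.01\,e^{t-t_i}z(t_i)$. Over one period, $(z,\dot z)$ is multiplied by
$$\begin{bmatrix}-(e^T+1)/200&-1\\ 1-(e^T-1)/200&0\end{bmatrix}\approx\begin{bmatrix}-0.562&-1\\ 0.448&0\end{bmatrix}.$$
The eigenvalues have modulus about $0.67$, and stability persists when agent 2 has a narrow window around $T$.

To implement agent 1, give it the window $[\delta,\delta+\delta^2]$ and $K_{\eta,1}=X/\delta$, where $\varphi(X)=100$. By the proof of Lemma 2, the resulting design is GES for small $\delta$.

The fast agent acts as a spring. The slow agent applies most of its input more than half an oscillation after sampling, and this supplies the damping. The inequality of [1] is infeasible for these agents. By Theorem 3, no choice of gains would work if the two windows overlapped.

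## 8. Conclusion

For outputs of dimension at least two, the protocol of [1] can synchronize every stabilizable and detectable agent on suitable networks of bounded degree, and no other agents on any network. For integrator chains of order at least two with scalar estimators, consensus is possible but requires disjoint timer windows.

Three questions remain open. We do not know whether $N$ must be odd in Theorem 1. We have not characterized the agents with a nonnegative real zero that scalar estimators can handle. Finally, the smallest admissible $b$ for a given agent is unknown.

## Appendix A. Proofs of Lemmas 1 and 2

*Lemma 1.* Fix an integer $\ell>2h$ with $c_1e^{-\lambda(\ell-2h)}\le\frac14$. Let $z$ solve the perturbed equation from time $t_0-h$ on, and put $\mathsf m(t)=\sup_{[t-2h,t]}\|z\|$. All implied constants below depend only on $c,\lambda,h$.

By Gronwall's inequality, $\|z\|+\|\dot z\|=O(\mathsf m(t_0))$ almost everywhere on $[t_0-h,t_0+\ell]$. Let $w(t)=\int_{t_0}^t\mathcal Pz$ for $t\ge t_0$, and $w=0$ before $t_0$. By (2), $\|w\|=O(\epsilon\,\mathsf m(t_0))$ up to time $t_0+\ell$.

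The function $z-w$ solves the unperturbed equation with input $\mathcal Fw$. Hence (1) gives
$$\mathsf m(t_0+\ell)\le\big(\tfrac14+O(\epsilon)\big)\,\mathsf m(t_0).$$
Choose $\epsilon$ so that the factor is at most $\frac12$. Apply this repeatedly to the solutions given by the perturbed fundamental matrix, starting at $t_0=s+h$. Up to that time their growth is at most $e^{2ch}$. ∎

*Lemma 2.* Give the window $[\delta,\delta+\delta^2]$ to each timer that serves no sampled estimator. Give the matrix $X/\delta$ to a continuous estimator with gain $K_u\varphi(X)$, and the matrix $-\delta^{-2}I$ to a removed estimator. The difference $\mathcal P$ between the true and ideal equations has bounded size as $\delta\to0$.

Consider a continuous estimator and a full sampling interval $[t_i,t_i+\tau]$. For a Lipschitz signal $y$,
$$\int_0^\tau\Big(e^{X\theta/\delta}y(t_i)-\varphi(X)y(t_i+\theta)\Big)d\theta=O(\delta^2)\operatorname*{ess\,sup}\big(\|y\|+\|\dot y\|\big).$$
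An interval of length at most one contains at most $1/\delta$ full sampling intervals. It also meets at most two partial ones, each contributing $O(\delta)\sup\|y\|$.

For a removed estimator, the integral of $e^{-a(t)/\delta^2}$ over such an interval is at most $\delta^2(2+1/\delta)$ when $\delta$ is small.

Thus (2) holds with $\epsilon=O(\delta)$, uniformly over tick sequences, and Lemma 1 applies. ∎

## Appendix B. Proof of Lemma 3

*Step 1: the sampling error.* For given types, ages $a=(a_{pq})$ in $[0,h]$, and $\theta\in[0,h]$, define a matrix $\Lambda(a,\theta)$ by
$$(\Lambda(a,\theta)z)_p=\frac1R\sum_{q:\{p,q\}\in\mathcal S}1_{[0,a_{pq}]}(\theta)\,g_{pq}H(z_q-z_p).$$
For Lipschitz $z$, the identity $z(t-a_{pq})=z(t)-\int_0^{a_{pq}}\dot z(t-\theta)\,d\theta$ gives
$$v(t)=\Lambda(a(t),0)z(t)-\int_0^h\Lambda(a(t),\theta)\dot z(t-\theta)\,d\theta .\tag{10}$$

Consider the auxiliary random experiment in which each edge independently receives type $l$ with probability $\pi_l$ and, if $l\ge1$, an age uniform on $[0,T_l]$. Let $\bar\Lambda(\theta)=\mathbb E\Lambda(a,\theta)$. Taking expectations shows that $\bar v$ is given by (10) with $\bar\Lambda$ in place of $\Lambda$. Define
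$$\varepsilon(a)=\|\Lambda(a,0)-\bar\Lambda(0)\|^2+\int_0^h\|\Lambda(a,\theta)-\bar\Lambda(\theta)\|^2d\theta,\qquad W(t)=\|z(t)\|^2+\int_{t-h}^t\|\dot z\|^2 .$$
By the Cauchy–Schwarz inequality,
$$\|v(t)-\bar v(t)\|^2\le\varepsilon(a(t))\,W(t).\tag{11}$$

*Step 2: a small time average of $\varepsilon$ suffices.* Let $z$ solve (5) in $\mathcal X$ from time $t_0-h$ on. It solves the mean equation with input $f=\Gamma(v-\bar v)$. Put
$$\mathcal W(t)=e^{-\lambda(t-t_0)}W(t_0)+\int_{t_0}^te^{-\lambda(t-s)}\|f(s)\|^2ds .$$
In this step, implied constants depend only on $c,\lambda,h$.

We have $\sup_{[t_0-h,t_0]}\|z\|^2\le(1+h)W(t_0)$. So (1) and the Cauchy–Schwarz inequality give $\|z(t)\|^2=O(\mathcal W(t))$. Since $e^{\lambda t}\mathcal W(t)$ is nondecreasing, the bound $O(\mathcal W(t))$ holds for $\|z\|^2$ throughout $[t-2h,t]\cap[t_0-h,\infty)$.

For $s\ge t_0$, we also have $\|\dot z(s)\|\le c\sup_{[s-h,s]}\|z\|+\|f(s)\|$. If $t<t_0+h$, the part of the integral in $W(t)$ before $t_0$ is at most $W(t_0)\le e^{\lambda h}\mathcal W(t)$. Together these estimates give $W(t)=O(\mathcal W(t))$.

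By (11), there is therefore $c_2=c_2(c,\lambda,h)$ such that, almost everywhere,
$$\dot{\mathcal W}=-\lambda\mathcal W+\|f\|^2\le\big(-\lambda+c_2\,\varepsilon(a(t))\big)\mathcal W .$$
Consequently (5) is stable if, for some $\ell>0$, the average of $\varepsilon(a(t))$ is at most $\lambda/(2c_2)$ on every interval of length $\ell$, for every admissible tick sequence.

*Step 3: choice of types.* Fix $\theta$. Fixing one position within the $d\times n$ blocks of $\Lambda(a,\theta)-\bar\Lambda(\theta)$ yields a scalar matrix of the form
$$\frac1R\big(Y-\operatorname{diag}(Y\mathbf 1)\big).$$
Here $Y$ has order at most $2R$ and zero diagonal. Its entries are centered and bounded independently of $R$, and entries on different edges are independent.

In the expansion
$$\mathbb E\operatorname{tr}\big((YY^\top)^2\big)=\sum_{p,q,r,s}\mathbb E\,[Y_{pq}Y_{rq}Y_{rs}Y_{ps}],$$
the terms with four distinct indices vanish. Hence $\mathbb E\|Y\|^4=O(R^3)$. Each row sum of $Y$ has fourth moment $O(R^2)$, so also $\mathbb E\|\operatorname{diag}(Y\mathbf 1)\|^4=O(R^3)$.

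Summing over the $dn$ positions gives $\mathbb E\|\Lambda(a,\theta)-\bar\Lambda(\theta)\|^2=O(R^{-1/2})$, uniformly in $\theta$. Thus $\mathbb E\,\varepsilon=O(R^{-1/2})$. For large $R$, we can therefore fix the types so that the mean of $\varepsilon$ over the ages is less than $\lambda/(4c_2)$. No randomness remains after this choice.

*Step 4: choice of windows.* With the types fixed, $\varepsilon$ is continuous in the ages, by dominated convergence. For each edge $e$ of type $l\ge1$, choose $T_e<h$ near $T_l$ such that the numbers $1/T_e$ are rationally independent. If the changes are small, the mean of $\varepsilon$ over $\prod_e[0,T_e]$ is still less than $\lambda/(4c_2)$.

If each edge $e$ ticks with period $T_e$, the normalized ages $a_e/T_e$ follow a linear flow on a torus. By (F4), there is $\ell$ such that the average of $\varepsilon$ over any interval of length $\ell$ is below $\lambda/(3c_2)$, for all phases.

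Now use the windows $[T_e,T_e+\delta]$. On an interval of length $\ell$, any admissible ticks, including the last one before the interval, lie within $O(\delta)$ of periodic ticks with suitable phases. The ages then differ from the periodic ages by $O(\delta)$, except on a set of measure $O(\delta)$. Since $\varepsilon$ is bounded and uniformly continuous, its average is below $\lambda/(2c_2)$ for small $\delta$. Step 2 completes the proof. ∎

## Appendix C. Proof of Lemma 4

Suppose first that the agent is controllable and observable. For an eigenvalue of $A$, let the rows of $Y$ form a basis of its left eigenspace. Observability implies that $Y$ has at most $m$ rows. Controllability implies that $YB$ has full row rank. Hence $YBK$ has full row rank for some real $K$, and so for almost every $K$.

By the Hautus test and (F2), we can choose $K$ such that $(A,BK)$ is controllable and $A_K$ has distinct eigenvalues. The triple $(A_K,BK,H)$ is then controllable and observable.

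Because the eigenvalues are distinct, $(A_K,BK\mathsf e,\mathsf f^\top H)$ is controllable and observable whenever $\mathsf e$ and $\mathsf f$ each avoid finitely many proper subspaces of $\mathbb R^m$. The first two columns of almost every orthogonal matrix do so. For this choice, $Z$ and $D$ are coprime.

In general, apply this argument to the controllable and observable part of the Kalman decomposition. The remaining modes are stable and unaffected by output feedback, so they multiply $Z$ and $D$ by one Hurwitz polynomial. If the controllable and observable part is empty, $D$ itself is Hurwitz. ∎

## Appendix D. Proof of Lemma 5

Choose $a>0$ such that $Z>0$ on $[-a,\infty)$, and put $w=a/(s+a)$. This maps $\mathbb C_+\cup\{\infty\}$ onto the disc $\mathbb D=\{|w-\frac12|\le\frac12\}$. The functions
$$\tilde D(w)=\frac{D(s)}{(s+a)^n},\qquad\tilde Z(w)=\frac{Z(s)}{(s+a)^n}$$
are real polynomials in $w$. We have $\tilde D(0)=1$, and $\tilde Z$ is a positive power of $w$ times a polynomial that is positive on $[0,\infty)$.

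Take a compensator from (F1) and approximate it on $\mathbb D$ by a Taylor polynomial at $w=\frac12$. This gives a real polynomial $C_0$ such that $f=\tilde D+\tilde ZC_0$ has no zero in $\mathbb D$. Since $f(0)=1$, $f$ is positive on $[0,1+2\epsilon]$ for some $\epsilon>0$.

Add $(w/(1+\epsilon))^i$ to $C_0$, with $i$ large. The resulting change in $f$ is small on $\mathbb D$, nonnegative on $[0,\infty)$, and larger than $|f|$ on $[1+2\epsilon,\infty)$. We may therefore assume that $f$ is also positive on $[0,\infty)$.

By (F3), there is a power $S$ of $1+w$, of degree at least $\deg C_0$, such that $Sf$ has positive coefficients and $S\tilde Z$ has nonnegative coefficients. Choose $\beta>0$ so large that $C_0+\beta Sf$ has positive coefficients. The entire function
$$C=C_0+Sf\sum_{j\ge1}\frac{\beta^j}{j!}(S\tilde Z)^{j-1}$$
then has nonnegative Taylor coefficients, and
$$\tilde D+\tilde ZC=f\,e^{\beta S\tilde Z}$$
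has no zero in $\mathbb D$.

Each $w^j$ is the Laplace transform of a probability measure on $[0,\infty)$, and $C(1)<\infty$. Hence $C$ is the Laplace transform of a finite positive measure.

This measure is a weak limit of finite positive combinations of point masses in $(0,\infty)$. A point mass at $T$ is in turn the weak limit of the normalized densities $e^{\kappa\theta}1_{[0,T]}(\theta)$ as $\kappa\to\infty$. So there are kernels of the stated form whose transforms converge to $C$ boundedly and uniformly on compact subsets of $\mathbb C_+$. Since $D+Z\hat k=\det(sI-A+BH\hat k)$, property (C) completes the proof. ∎

## References

[1] F. M. Zegers, S. Phillips, Consensus over clustered networks using intermittent and asynchronous output feedback, arXiv:2408.11752 (2024).

[2] Z. Li, Z. Duan, G. Chen, L. Huang, Consensus of multiagent systems and synchronization of complex networks: a unified viewpoint, IEEE Trans. Circuits Syst. I 57 (2010).

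[3] P. T. Kabamba, Control of linear systems using generalized sampled-data hold functions, IEEE Trans. Autom. Control 32 (1987).

[4] C. Abdallah, P. Dorato, J. Benitez-Read, R. Byrne, Delayed positive feedback can stabilize oscillatory systems, Proc. American Control Conference (1993).

[5] S.-I. Niculescu, W. Michiels, Stabilizing a chain of integrators using multiple delays, IEEE Trans. Autom. Control 49 (2004).

[6] K.-K. Zhang, E. Fridman, Using delays for prescribed-time static output feedback stabilization of LTI controllable and observable systems, arXiv:2610.38417 (2026).

[7] W. Yu, W. X. Zheng, G. Chen, W. Ren, J. Cao, Second-order consensus in multi-agent dynamical systems with sampled position data, Automatica 47 (2011).

[8] N. Huang, Z. Duan, G. Chen, Some necessary and sufficient conditions for consensus of second-order multi-agent systems with sampled position data, Automatica 63 (2016).

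[9] F. Xiao, Y. Shi, W. Ren, Robustness analysis of asynchronous sampled-data multi-agent networks with time-varying delays, arXiv:1710.02014 (2017).

[10] W. S. Lee, E. Ott, T. M. Antonsen, Large coupled oscillator systems with heterogeneous interaction delays, Phys. Rev. Lett. 103 (2009) 044101.

[11] D. C. Youla, J. J. Bongiorno, C. N. Lu, Single-loop feedback-stabilization of linear multivariable dynamical plants, Automatica 10 (1974).

[12] J. K. Hale, S. M. Verduyn Lunel, Introduction to Functional Differential Equations, Springer, 1993.

[13] E. J. Davison, S. H. Wang, Properties of linear time-invariant multivariable systems subject to arbitrary output and state feedback, IEEE Trans. Autom. Control 18 (1973).

[14] G. H. Hardy, J. E. Littlewood, G. Pólya, Inequalities, 2nd ed., Cambridge University Press, 1952.
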